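\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Recovery Guarantees for Scaled-Gradient Hard Thresholding with Any Positive Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scaled-gradient hard thresholding (SGHT) multiplies all but the $q$ largest gradient entries by a factor $\gamma$ before thresholding. Its known restricted isometry guarantee is of order $3k$ and is void for $\gamma\le\sqrt5-2$. We prove stable recovery at a linear rate, for every $\gamma\in(0,1]$ and every $q$, under the condition $\delta_{2k}<2/(1+\sqrt{5+4\kappa})$, where $\kappa=1/\sqrt{\gamma(2-\gamma)}$. At $\gamma=0.3$, this replaces $\delta_{3k}<0.051$ by $\delta_{2k}<0.469$. The proof uses an upper envelope of the error metric that decreases even when the error metric does not. For $\gamma<1$, it yields the exact recovery threshold for every step size up to an explicit value. The bound decays like $\gamma^{1/4}$, and we show that no step size achieves a bound of larger order than $\gamma^{1/8}$ from all starting points. A second bound, for the unit step size, strictly exceeds the known one for every $0<\gamma<1$. For the pursuit variant SGHTP, the condition $\delta_{2k}<1/2$ suffices for all $\gamma\in[0,1]$.
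\end{abstract}

\begin{IEEEkeywords}
Compressed sensing, hard thresholding, Lyapunov function, restricted isometry property, scaled gradient.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{R}{ecovering} a sparse signal from measurements $y\in\mathbb R^m$ taken with a matrix $A\in\mathbb R^{m\times n}$ leads to the problem
\[
\min_w\ F(w):=\|y-Aw\|^2\quad\text{s.t.}\quad\|w\|_0\le k .
\]
Here $\|\cdot\|$ is the Euclidean norm (the spectral norm for matrices), and $\|w\|_0$ is the number of nonzero entries of $w$. We call $F$ the error metric.

Two standard methods are iterative hard thresholding (IHT) \cite{BD08,BD09} and hard thresholding pursuit (HTP) \cite{Fou11}. In terms of the restricted isometry constants $\delta_t$, IHT succeeds if $\delta_{3k}<\varphi^{-1}$, where $\varphi=(\sqrt5+1)/2$ \cite{ZL23}; see also \cite{SL18}. HTP succeeds if $\delta_{3k}<1/\sqrt3$ \cite{Fou11}. Published conditions of order $2k$ include $\delta_{2k}<1/3$ \cite{GK09} and $\delta_{2k}<0.3568$ \cite{Xie23} for IHT, and $\delta_{2k}<1/\sqrt7$ for HTP \cite{Xie23}.

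Building on partial gradient methods \cite{MZKS22}, Meng and Zhao \cite{MZ26} proposed SGHT and SGHTP, which damp the smaller gradient entries by a factor $\gamma\in[0,1]$. Their main theorem guarantees recovery by SGHT, with a suitable step size, if
\begin{equation}\label{old}
\delta_{3k}<\Delta^0_\gamma:=\frac{(1+\gamma)\varphi^{-1}-(1-\gamma)}{2}.
\end{equation}
For SGHTP they require $\delta_{3k}<2\Delta^0_\gamma/(2+(1+\gamma)\varphi^{-1})$. To our knowledge, these are the only guarantees for $0<\gamma<1$.

However, both conditions are void for $\gamma\le\sqrt5-2\approx0.236$. They are very restrictive at $\gamma=0.3$, the value used in the ECG experiment of \cite{MZ26}. The loss comes from treating the scaling as a perturbation of IHT. The usual alternative is to show that $F$ decreases \cite{BD08,GK09,JTD11} and then to exclude false fixed points \cite{CT15}. This does not apply directly, because SGHT can increase $F$ even when $A=I$. We restore the descent property by replacing $F$ with a sup-convolution in the sense of Lasry and Lions \cite{LL86}, restricted to the box between the origin and the iterate.

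Our contributions are the following.
i) We prove a guarantee of order $2k$ for SGHT with every $\gamma>0$ (Theorem~\ref{main}), and one of order $3k$ that is strictly better than \eqref{old} for every $0<\gamma<1$ (Theorem~\ref{unit}).
ii) We prove a guarantee for SGHTP that does not depend on $\gamma$ (Theorem~\ref{pursuit}).
iii) We determine the exact threshold of SGHT on an interval of step sizes (Theorem~\ref{exact}), and show that some polynomial dependence on $\gamma$ is unavoidable (Theorem~\ref{decay}).
Table~\ref{tab} compares the bounds.

\begin{table}[h]
\centering
\caption{Sufficient bounds, truncated to three decimals. A dash means no guarantee.}
\label{tab}
\begin{tabular}{llcccccc}
\hline
 & $\gamma$ & 0.01 & 0.1 & 0.3 & 0.5 & 0.7 & 0.9\\
\hline
SGHT, \cite{MZ26} & $\delta_{3k}$ & -- & -- & 0.051 & 0.213 & 0.375 & 0.537\\
SGHT, Theorem~\ref{main} & $\delta_{2k}$ & 0.295 & 0.419 & 0.469 & 0.487 & 0.496 & 0.499\\
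SGHT, Theorem~\ref{unit} & $\delta_{3k}$ & 0.001 & 0.042 & 0.191 & 0.346 & 0.475 & 0.576\\
\hline
SGHTP, \cite{MZ26} & $\delta_{3k}$ & -- & -- & 0.036 & 0.145 & 0.246 & 0.338\\
SGHTP, Theorem~\ref{pursuit} & $\delta_{2k}$ & 0.500 & 0.500 & 0.500 & 0.500 & 0.500 & 0.500\\
\hline
\end{tabular}
\end{table}

\section{Algorithms}

We study the algorithms of \cite{MZ26} without modification. The operator $\mathcal H_k$ keeps $k$ entries of largest magnitude and discards the others. Ties may be broken arbitrarily throughout.

\subsection{Search direction}

Fix $q\in\{1,\dots,n\}$ and $\gamma\in[0,1]$. At a $k$-sparse point $w$, let $g:=A^\top(y-Aw)$, and let $\Omega$ index $q$ entries of $g$ of largest magnitude. The search direction is $Zg$, where $Z=\operatorname{diag}(z_1,\dots,z_n)$, with $z_i=1$ for $i\in\Omega$ and $z_i=\gamma$ otherwise.

\subsection{SGHT and SGHTP Algorithms}

Given a step size $\lambda>0$ and the iterate $w=x^{(p)}$, both methods compute
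\begin{equation}\label{step}
u:=w+\lambda Zg,\qquad w^+:=\mathcal H_k(u).
\end{equation}
SGHT sets $x^{(p+1)}=w^+$. SGHTP takes for $x^{(p+1)}$ a minimizer of $F$ over the vectors supported in $\supp(w^+)$. The default starting point is $x^{(0)}=0$, but for SGHT we allow any $k$-sparse $x^{(0)}$. We measure the progress of \eqref{step} by
\begin{equation}\label{gain}
\Gamma:=\|u-w\|^2-\|u-w^+\|^2 .
\end{equation}
Since $w^+$ is a nearest $k$-sparse vector to $u$, we have $\Gamma\ge0$.

\section{Theoretical Analysis}

For an index set $\Lambda$, we write $\overline\Lambda$ for its complement, $A_\Lambda$ for the corresponding column submatrix, and $v_\Lambda$ for the vector that agrees with $v$ on $\Lambda$ and vanishes elsewhere.

\begin{definition}\cite{CT05}
The restricted isometry constant $\delta_t$ of $A$ is the least $\delta\ge0$ such that $\bigl|\|Av\|^2-\|v\|^2\bigr|\le\delta\|v\|^2$ whenever $\|v\|_0\le t$.
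\end{definition}

\begin{lemma}\cite{FR13}\label{rip}
If $|\Lambda|\le t$, then $\|A_\Lambda^\top A_\Lambda-I\|\le\delta_t$ and $\|A_\Lambda\|\le\sqrt{1+\delta_t}$.
\end{lemma}

As in \cite{MZ26}, let $y=Ax+\eta$, and let $S$ index $k$ entries of $x$ of largest magnitude. Then $y=Ax_S+\eta'$, where $\eta':=Ax_{\overline S}+\eta$. We also put $\beta:=\min\{1,q/k\}$.

The next lemma shows that $\Gamma$ and the gradient on the support cannot both be small unless $F$ is small. The averaging that produces the factor $q/k$ follows an idea of \cite{JTD11}.

\begin{lemma}\label{error}
Let $\gamma\in[0,1]$, $\delta:=\delta_{2k}\le1/2$, $\lambda\le1$ and $\sigma:=\lambda-\delta/(1-\delta^2)>0$. Let $w$ be $k$-sparse and $T:=\supp(w)$. Then $\gamma^2\lambda^2\|g_T\|^2\le\Gamma$ and
\[
F(w)\le\frac{30}{\sigma^2}\Bigl(\frac\Gamma\beta+\|g_T\|^2+\|\eta'\|^2\Bigr).
\]
\end{lemma}

\begin{proof}
Suppose that $J\subseteq\Omega$ and $K\subseteq T$ are such that $T':=(T\cup J)\setminus K$ has at most $k$ elements. Then $\|u-w^+\|\le\|u_{\overline{T'}}\|$. Since $u=\lambda Zg$ outside $T$, this gives
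\begin{equation}\label{swap}
\Gamma\ge\lambda^2\|(Zg)_{T\cup J}\|^2-\|u_K\|^2 .
\end{equation}
Taking $J=K=\emptyset$ proves the first claim.

Put $M:=S\setminus T$, $Q:=T\setminus S$ and $r:=|M|=|Q|+k-|T|$. We next show that
\begin{equation}\label{missing}
\lambda^2\|g_M\|^2\le\|u_Q\|^2+\Gamma/\beta .
\end{equation}
We may assume $r\ge1$. Let $s:=\min\{q,r\}$, and let $J\subseteq\Omega$ index $s$ entries of $g$ of largest magnitude. Then $\|g_J\|^2\ge(s/r)\|g_M\|^2$. Append $k-|T|$ zeros to the list $(|u_i|)_{i\in Q}$, and select the $s$ smallest of the resulting $r$ numbers. Let $K\subseteq Q$ consist of the indices selected from the original list. Then $\|u_K\|^2\le(s/r)\|u_Q\|^2$. Also $|K|\ge s-(k-|T|)$, so $|T'|\le k$. Now \eqref{swap} gives $\Gamma\ge(s/r)(\lambda^2\|g_M\|^2-\|u_Q\|^2)$, and \eqref{missing} follows from $s/r\ge\beta$.

Let $U:=S\cup T$ and $H:=(A_U^\top A_U)^{-1}$, and identify vectors supported in $U$ with their restrictions to $U$. By the definition of $g$,
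\begin{equation}\label{inverse}
w-x_S=-Hg_M-Hg_T+HA_U^\top\eta' .
\end{equation}
The eigenvalues of $H$ lie in $[(1+\delta)^{-1},(1-\delta)^{-1}]$. Hence
\[
\|H\|\le2,\qquad\|HA_U^\top\|\le\sqrt2,\qquad
\Bigl\|H-\frac{I}{1-\delta^2}\Bigr\|\le\frac{\delta}{1-\delta^2}.
\]
Since $Q$ is disjoint from $S\supseteq M$, restricting \eqref{inverse} to $Q$ gives
\[
\|w_Q\|\le\frac{\delta}{1-\delta^2}\|g_M\|+2\|g_T\|+2\|\eta'\| .
\]
Together with \eqref{missing} and $\|u_Q\|\le\|w_Q\|+\|g_T\|$, this yields $\sigma\|g_M\|\le\sqrt{\Gamma/\beta}+3\|g_T\|+2\|\eta'\|$. By the Cauchy--Schwarz inequality,
\[
\sigma^2\|g_M\|^2\le14\bigl(\Gamma/\beta+\|g_T\|^2+\|\eta'\|^2\bigr).
\]
Finally, \eqref{inverse} gives the orthogonal decomposition $y-Aw=A_UHg_U+(I-A_UHA_U^\top)\eta'$. Thus $F(w)\le2\|g_M\|^2+2\|g_T\|^2+\|\eta'\|^2$, and the second claim follows because $\sigma\le1$.
\end{proof}

\subsection{Recovery Guarantees for SGHT}

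For $\gamma\in(0,1]$, define
\[
\kappa:=\frac1{\sqrt{\gamma(2-\gamma)}},\qquad
\Delta_\gamma:=\frac{2}{1+\sqrt{5+4\kappa}},\qquad
\lambda_\gamma:=\frac{\Delta_\gamma}{1-\Delta_\gamma^2}=\frac1{1+\kappa\Delta_\gamma}.
\]
The last equality holds because $\Delta_\gamma$ is the positive root of $(1+\kappa)\delta^2+\delta=1$. Since $1\le\kappa\le\gamma^{-1/2}$, we have $\gamma^{1/4}/2\le\Delta_\gamma\le1/2$.

The error metric is not monotone along SGHT. For $A=I_2$, $y=(3,2.5)^\top$, $k=q=1$, $\lambda=0.5$ and $\gamma=0.1$, the point $(1,0)^\top$ is mapped to $(0,1.25)^\top$, and $F$ rises from $10.25$ to $10.5625$. We therefore use another function. Let $\mathcal B(w)$ be the set of vectors $v$ such that each $v_i$ lies in the closed interval between $0$ and $w_i$, and set
\[
V(w):=\max_{v\in\mathcal B(w)}\Bigl\{F(w-v)-\frac1\lambda\|v\|^2\Bigr\}.
\]

\begin{lemma}\label{descent}
Let $\gamma\in(0,1]$ and $\lambda(1+\kappa\delta_{2k})\le1$. Then $V(w^+)\le V(w)-\Gamma/\lambda$ for every $k$-sparse $w$.
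\end{lemma}

\begin{proof}
Put $c:=1/\lambda\ge1$ and $d:=w^+-w$. Let $v^+$ attain the maximum in $V(w^+)$, and put $h:=d-v^+$. Then
\[
w+h\in\mathcal B(w^+),\qquad V(w^+)=F(w+h)-c\|d-h\|^2 .
\]
Let $v_i$ be the point of the interval between $0$ and $w_i$ that is nearest to $-(1-z_i)h_i$. Then $v\in\mathcal B(w)$, so
\begin{equation}\label{d1}
V(w^+)-V(w)\le-2\langle g,h+v\rangle+\|Ah\|^2-\|Av\|^2-c\|d-h\|^2+c\|v\|^2 .
\end{equation}
Both $h$ and $v$ are supported in $\supp(w)\cup\supp(w^+)$. The step-size condition says that $\delta_{2k}\le(c-1)\sqrt{\gamma(2-\gamma)}$. Hence, by Lemma~\ref{rip},
\begin{align*}
\|Ah\|^2-\|Av\|^2&=\langle A(h+v),A(h-v)\rangle\le\|h\|^2-\|v\|^2+\delta_{2k}\|h+v\|\,\|h-v\|\\
&\le\|h\|^2-\|v\|^2+\frac{c-1}2\bigl[(2-\gamma)\|h+v\|^2+\gamma\|h-v\|^2\bigr]\\
&=c\|h\|^2+(c-2)\|v\|^2+2(c-1)(1-\gamma)\langle h,v\rangle .
\end{align*}
Substituting this into \eqref{d1} gives $V(w^+)-V(w)\le\sum_iR_i$, where
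\[
R_i:=-2g_i(h_i+v_i)+2(c-1)v_i\bigl(v_i+(1-\gamma)h_i\bigr)+c\,d_i(2h_i-d_i).
\]
If $z_i=1$, then $v_i=0$. We may therefore replace $\gamma$ by $z_i$ in $R_i$. With $s_i:=v_i+(1-z_i)h_i$ and $z_ig_i=c(u_i-w_i)$, we obtain
\begin{equation}\label{d2}
R_i=2s_i\bigl((c-1)v_i-g_i\bigr)-c\bigl[2(u_i-w_i)h_i-d_i(2h_i-d_i)\bigr].
\end{equation}
If $\mathcal H_k$ keeps the index $i$, then $d_i=u_i-w_i$. If it discards $i$, then $h_i=d_i=-w_i$. In both cases the square bracket in \eqref{d2} equals $(u_i-w_i)^2-(u_i-w_i^+)^2$. These brackets sum to $\Gamma$.

It remains to show that the first term in \eqref{d2} is nonpositive. If $i$ is discarded, then $-(1-z_i)h_i=(1-z_i)w_i$ lies between $0$ and $w_i$, so $s_i=0$. Suppose that $i$ is kept and $s_i>0$. By the choice of $v_i$,
\[
-(1-z_i)h_i<v_i=\min\{0,w_i\}.
\]
Thus $h_i>\max\{0,-w_i\}$, that is, $w_i+h_i>\max\{w_i,0\}$. Since $w_i+h_i$ lies between $0$ and $w_i^+=u_i$, we get $u_i>w_i$, and hence $g_i>0$. As $v_i\le0$, it follows that $(c-1)v_i-g_i<0$. The case $s_i<0$ follows by reversing all signs.
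\end{proof}

\begin{theorem}\label{main}
Let $\gamma\in(0,1]$ and $q\in\{1,\dots,n\}$, and suppose that
\begin{equation}\label{ric}
\delta_{2k}<\Delta_\gamma=\frac{2}{1+\sqrt{5+4\kappa}} .
\end{equation}
Take any step size with
\begin{equation}\label{window}
\frac{\delta_{2k}}{1-\delta_{2k}^2}<\lambda<\frac1{1+\kappa\delta_{2k}};
\end{equation}
the choice $\lambda=\lambda_\gamma$ is always admissible. Then, from any $k$-sparse $x^{(0)}$, the SGHT iterates satisfy
\[
\|x^{(p)}-x_S\|\le\sqrt{3/\mu}\;\rho_1^p\,\|x^{(0)}-x_S\|+\tau_1\|\eta'\|\qquad(p\ge0),
\]
where $\sigma:=\lambda-\delta_{2k}/(1-\delta_{2k}^2)$, $\mu:=1-\lambda(1+\delta_{2k})$, and
\[
\tau_1:=\frac{11}{\sigma\sqrt\mu},\qquad
\rho_1:=\Bigl(1-\frac{\mu\sigma^2}{30\lambda\,[\beta^{-1}+(\gamma\lambda)^{-2}]}\Bigr)^{1/2}<1 .
\]
\end{theorem}

\begin{proof}
The left end of \eqref{window} increases with $\delta_{2k}$, the right end decreases, and both equal $\lambda_\gamma$ at $\Delta_\gamma$. Hence $\lambda_\gamma$ is admissible. For admissible $\lambda$ we have $0<\sigma\le\lambda<1$ and $0<\mu<1$, so $\rho_1\in(0,1)$.

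For $v\in\mathcal B(w)$, the Cauchy--Schwarz inequality and $\mu+\lambda(1+\delta_{2k})=1$ give
\[
F(w-v)\le\bigl(\sqrt{F(w)}+\sqrt{1+\delta_{2k}}\,\|v\|\bigr)^2\le F(w)/\mu+\|v\|^2/\lambda .
\]
Therefore $F(w)\le V(w)\le F(w)/\mu$. Put $V_*:=30\|\eta'\|^2/(\mu\sigma^2)$. The two claims of Lemma~\ref{error} yield
\[
V(w)-V_*\le\frac{30}{\mu\sigma^2}\bigl[\beta^{-1}+(\gamma\lambda)^{-2}\bigr]\Gamma=\frac{\Gamma}{\lambda(1-\rho_1^2)} .
\]
By Lemma~\ref{descent}, $V(w^+)-V_*\le\rho_1^2(V(w)-V_*)$. Iterating this inequality gives
\[
F(x^{(p)})\le\rho_1^{2p}F(x^{(0)})/\mu+V_* .
\]
Since $\delta_{2k}<1/2$, every $k$-sparse $w$ satisfies
\begin{equation}\label{convert}
\sqrt{1/2}\,\|w-x_S\|-\|\eta'\|\le\sqrt{F(w)}\le\sqrt{3/2}\,\|w-x_S\|+\|\eta'\| .
\end{equation}
The last two displays give the stated bound with the noise coefficient $\sqrt2\,\bigl(1+\mu^{-1/2}+\sqrt{30}/(\sigma\sqrt\mu)\bigr)$, which is at most $\tau_1$.
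\end{proof}

Unlike the estimate in \cite{MZ26}, this is not a one-step contraction of the Euclidean error, and its rate depends on $q/k$. Also, $\Delta^0_\gamma$ exceeds $1/2$ when $\gamma$ is close to $1$. The next result covers that range and has a rate independent of $q$ and $k$. It uses the step size $\lambda=1$ of the experiments in \cite{MZ26}. Let $\widehat\Delta_\gamma$ be the unique root $\delta\in(0,1)$ of
\begin{equation}\label{root}
\delta^2+\frac{\delta^2}{\gamma^2(1-\delta^2)}=\frac{2\gamma}{1+\gamma}.
\end{equation}

\begin{theorem}\label{unit}
Let $\gamma\in(0,1]$, $q\in\{1,\dots,n\}$, $\lambda=1$ and $\delta_{3k}<\widehat\Delta_\gamma$. Put
\[
t:=\widehat\Delta_\gamma^2,\qquad c_1:=\frac t\gamma,\qquad c_2:=t+\frac{1-\gamma}{1+\gamma},\qquad
\|e\|_*^2:=c_1\|e_S\|^2+c_2\|e_{\overline S}\|^2 .
\]
Then, from any $k$-sparse $x^{(0)}$, the SGHT iterates satisfy
\[
\|x^{(p+1)}-x_S\|_*\le\rho_2\|x^{(p)}-x_S\|_*+\sqrt{1+\delta_{2k}}\,\|\eta'\|,\qquad
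\rho_2:=\Bigl(1-\frac{t-\delta_{3k}^2}{c_2}\Bigr)^{1/2}<1 .
\]
Moreover, $\widehat\Delta_1=\varphi^{-1}$, and $\widehat\Delta_\gamma>\Delta^0_\gamma$ for every $\gamma\in(0,1)$.
\end{theorem}

\begin{proof}
Let $\nu:=t/(\gamma^2(1-t))\ge t$. By \eqref{root}, $c_2=1-\nu$ and $t\le\gamma/(1+\gamma)$. It follows that $t\le c_1\le c_2$ and
\begin{equation}\label{weights}
1+\frac1\nu\le\gamma^2+\frac{1-\gamma}{c_1}+\frac1\nu=\frac1{c_1}.
\end{equation}
Put $e:=w-x_S$, $b:=e+g=(I-A^\top A)e+A^\top\eta'$ and $a:=u-x_S$. Each $a_i$ equals either $b_i$ or $\gamma b_i+(1-\gamma)e_i$. In both cases, the Cauchy--Schwarz inequality gives
\begin{align}
a_i^2&\le b_i^2+(c_2-t)e_i^2,\label{u1}\\
c_1(a_i-s)^2&\le b_i^2+(c_1-t)e_i^2+\nu s^2\qquad(s\in\mathbb R).\label{u2}
\end{align}
For \eqref{u1} we used $\gamma^2+(1-\gamma^2)=1$. For \eqref{u2} we used \eqref{weights} and $c_1-t=(1-\gamma)c_1$.

Let $T^+$ be the set of $k$ indices kept by $\mathcal H_k$, and put $M:=S\setminus T^+$ and $Q:=T^+\setminus S$. Then $|M|=|Q|$, so $\|u_M\|\le\|u_Q\|=\|a_Q\|$. The error $e^+:=w^+-x_S$ equals $a$ on $T^+$, equals $a-u$ on $M$, and vanishes elsewhere. Apply \eqref{u2} on $S$, with $s=u_i$ on $M$ and $s=0$ otherwise, and then apply \eqref{u1} on $Q$. This gives
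\begin{align*}
\|e^+\|_*^2&\le\|b_S\|^2+(c_1-t)\|e_S\|^2+\nu\|u_M\|^2+(1-\nu)\|a_Q\|^2\\
&\le\|b_{S\cup T^+}\|^2+\bigl(\|e\|_*^2-t\|e\|^2\bigr).
\end{align*}
The term in parentheses is nonnegative. By Lemma~\ref{rip}, $\|b_{S\cup T^+}\|\le\delta_{3k}\|e\|+\sqrt{1+\delta_{2k}}\,\|\eta'\|$. The triangle inequality in $\mathbb R^2$ now yields
\[
\|e^+\|_*\le\bigl(\|e\|_*^2-(t-\delta_{3k}^2)\|e\|^2\bigr)^{1/2}+\sqrt{1+\delta_{2k}}\,\|\eta'\| .
\]
Since $\|e\|^2\ge\|e\|_*^2/c_2$, the error bound follows.

It remains to compare the thresholds. At $\delta=\gamma/\varphi$, the left side of \eqref{root} minus the right side is
\[
\frac{\gamma^2}{\varphi^2}+\frac1{\varphi^2-\gamma^2}-\frac{2\gamma}{1+\gamma}.
\]
This function of $\gamma$ is convex, negative at $0.3$ and zero at $1$. Hence $\widehat\Delta_1=\varphi^{-1}$, and $\widehat\Delta_\gamma>\gamma/\varphi>\Delta^0_\gamma$ on $[0.3,1)$. Both thresholds increase with $\gamma$, so on $[0.2,0.3]$ we have $\widehat\Delta_\gamma\ge\widehat\Delta_{0.2}>0.11>\Delta^0_{0.3}\ge\Delta^0_\gamma$. For $\gamma<0.2$, $\Delta^0_\gamma$ is negative.
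\end{proof}

\subsection{Theoretical results for SGHTP}

After a pursuit step the gradient vanishes on the support. As a result, $F$ itself decreases and the dependence on $\gamma$ disappears.

\begin{theorem}\label{pursuit}
Let $\gamma\in[0,1]$, $q\in\{1,\dots,n\}$ and $\delta_{2k}<1/2$. Take any step size with
\[
\frac{\delta_{2k}}{1-\delta_{2k}^2}<\lambda\le\frac1{1+\delta_{2k}};
\]
the choice $\lambda=2/3$ is always admissible. Then the SGHTP iterates from $x^{(0)}=0$ satisfy
\[
\|x^{(p)}-x_S\|\le\sqrt3\,\rho_3^p\|x_S\|+\frac{11}\sigma\|\eta'\|,\qquad
\rho_3:=\Bigl(1-\frac{\beta\sigma^2}{30\lambda}\Bigr)^{1/2}<1,
\]
where $\sigma$ is as in Theorem~\ref{main}.
\end{theorem}

\begin{proof}
At every iterate $w$ we have $g_iw_i=0$ for all $i$. Each entry of $d:=w^+-w$ equals $\lambda z_ig_i$ or $-w_i$, so $g_id_i\ge0$. Therefore
\[
F(x^{(p+1)})-F(w)\le F(w^+)-F(w)=-2\langle g,d\rangle+\|Ad\|^2\le-2\langle Zg,d\rangle+\frac{\|d\|^2}\lambda=-\frac\Gamma\lambda .
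\]
Put $F_*:=30\|\eta'\|^2/\sigma^2$. Lemma~\ref{error} with $g_T=0$ now gives $F(x^{(p+1)})-F_*\le\rho_3^2(F(x^{(p)})-F_*)$. Iterating and applying \eqref{convert} completes the proof.
\end{proof}

For $\gamma=0$, SGHTP is the iteration OMPR($q$) of \cite{JTD11}, analyzed there for $1/(2(1-\delta_{2k}))<\lambda<1/(1+\delta_{2q})$. In this case $d$ is $2q$-sparse, so the proof above also works for $\delta_{2k}/(1-\delta_{2k}^2)<\lambda\le1/(1+\delta_{2q})$, which is a larger interval.

\section{Limits of the Guarantees}

In this section $x$ is $k$-sparse and $y=Ax$. Each example specifies a positive definite matrix $G$ and takes $A=G^{1/2}$, so $\|G-I\|$ bounds the restricted isometry constants of all orders. The dimension can be increased by appending an identity block. No example depends on a tie-breaking rule.

\subsection{The exact threshold for short steps}

Let $\delta(\lambda):=2\lambda/(1+\sqrt{1+4\lambda^2})$, the positive root of $\delta/(1-\delta^2)=\lambda$.

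\begin{theorem}\label{exact}
Let $\gamma\in(0,1)$, $k\ge2$ and $q\ge1$.
\begin{enumerate}[i)]
\item If $0<\lambda\le\lambda_\gamma$ and $\delta_{2k}<\delta(\lambda)$, then SGHT converges to $x$.
\item If $0<\lambda<2/3$ and $\delta(\lambda)<\delta<1$, then there are $A$ and $x$ with $\|A^\top A-I\|\le\delta$ for which SGHT, started at $0$, does not converge to $x$.
\end{enumerate}
Since $\lambda_\gamma<2/3$, the threshold $\delta(\lambda)$ is exact for every $\lambda\le\lambda_\gamma$.
\end{theorem}

\begin{proof}
In i) we have $\delta_{2k}<\delta(\lambda)\le\Delta_\gamma$, so \eqref{ric} and \eqref{window} hold.

For ii), choose $a$ with $\delta(\lambda)<a<\min\{\delta,1/2\}$. Then $\lambda(1-a^2)<a$ and $\lambda a<1-\lambda$. Put $\alpha:=\gamma\lambda$ and choose $0<\chi<\min\{\alpha,1/2,\delta-a\}$. Let $G$ agree with $I$ except for $G_{12}=G_{21}=a$ and $G_{23}=G_{32}=\chi$. Let $x_1=1$ and $x_3=\dots=x_{k+1}=R$, with all other entries zero. For large $R$, we claim that every iterate $w=x^{(p)}$ with $p\ge1$ satisfies
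\begin{equation}\label{inv}
\supp(w)=\{2,\dots,k+1\},\qquad a\le w_2\le a+\chi R,\qquad\alpha R\le w_i\le R\quad(3\le i\le k+1).
\end{equation}
At $w=0$ we have $g=(1,a+\chi R,R,\dots,R,0,\dots,0)^\top$. So \eqref{inv} holds for $p=1$ once $\alpha\chi R\ge1$.

If \eqref{inv} holds, then $g_i=0$ for $i>k+1$, and
\[
g_1=1-aw_2,\qquad w_2+g_2=a+\chi(R-w_3),\qquad w_3+g_3=R-\chi w_2,\qquad w_i+g_i=R\quad(4\le i\le k+1).
\]
Each $u_i$ is a convex combination of $w_i$ and $w_i+g_i$. Since $\chi^2<1-\alpha$ and $\chi<\alpha$, for large $R$ the entries $u_2,\dots,u_{k+1}$ obey the bounds in \eqref{inv}, and $u_2$ is the smallest of them. If $aw_2\le1$, then $|u_1|\le\lambda(1-a^2)<a\le u_2$. Otherwise $|u_1|<\lambda aw_2<(1-\lambda)w_2\le u_2$. Thus \eqref{inv} persists, and the index $1$ is never selected.
\end{proof}

\subsection{The dependence on $\gamma$ cannot be removed}

\begin{theorem}\label{decay}
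There is an absolute constant $c_0>0$ with the following property. Let $\delta\in(0,1)$, $0<\gamma\le c_0\delta^8$ and $\lambda>0$. Then there are $q<k$, a matrix $A$ with $\|A^\top A-I\|\le\delta$, and $k$-sparse vectors $x$ and $x^{(0)}$ for which SGHT does not converge to $x$. If $\lambda\ge1$, it is enough that $0<\gamma\le c_0\delta^4$.
\end{theorem}

\begin{proof}
Put $\epsilon:=\delta/2$. If $\lambda\le\epsilon$, then $\delta(\lambda)<\lambda<\delta$, and Theorem~\ref{exact} ii) applies with $k=2$ and $q=1$. Two cases remain.

\emph{Case 1: $\lambda\ge1-\epsilon/4$.} Here we use only $\gamma\le c_0\delta^4$. Let $\ell:=\lambda(1+\epsilon)\ge1+\epsilon/2$ and $q=1$. If $\ell\ge2$, take $k=2$, $G=(1+\epsilon)I$ and $x=0$, and let $x^{(0)}$ be a coordinate vector. Then $x^{(p)}=(1-\ell)^px^{(0)}$ does not tend to $0$.

If $\ell<2$, put $k:=\lceil1/\gamma\rceil+1$ and $r:=1-\gamma\ell\in(0,1)$. With $\mathbf 1\in\mathbb R^k$ the all-ones vector and $\chi>0$ to be chosen, let
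\[
G=\begin{pmatrix}(1+\epsilon)I_k&-\chi\mathbf 1\\-\chi\mathbf 1^\top&1\end{pmatrix},\qquad
x=\Bigl(1-\frac{2\chi}{1+\epsilon}\Bigr)\begin{pmatrix}\mathbf 1\\0\end{pmatrix}.
\]
Start at the point $w$ with $w_1=0$, $w_j=1+(\ell-1)r^{j-2}$ for $2\le j\le k$, and $w_{k+1}=2$. Then $g_j=(1+\epsilon)(1-w_j)$ for $j\le k$, and
\[
g_{k+1}=\chi\Bigl(\Sigma+\frac{2k\chi}{1+\epsilon}\Bigr)-2,\qquad
\Sigma:=\frac{(\ell-1)(1-r^{k-1})}{\gamma\ell}-1 .
\]
Since $r^{k-1}\le\exp(-1)$, we have $\Sigma\ge\epsilon/(8\gamma)$ for small $c_0$. Choose $\chi>0$ so that $g_{k+1}=0$. Then $\chi\le16\gamma/\epsilon$, and for small $c_0$,
\[
\|G-I\|\le\epsilon+\chi\sqrt k\le\epsilon+23\sqrt\gamma/\epsilon\le\delta .
\]
Now $\Omega=\{1\}$, $u_j=1+(\ell-1)r^{j-1}$ for $j\le k$, and $u_{k+1}=2$. The entry $u_k$ is discarded, so $w^+$ is obtained from $w$ by a cyclic shift of the first $k$ coordinates. Both $G$ and $x$ are invariant under this shift. Hence the last coordinate of every iterate is $2$, whereas $x_{k+1}=0$.

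\emph{Case 2: $\epsilon<\lambda<1-\epsilon/4$.} We take $x=0$ and $G=I-E$, so that $g=Ew-w$. We construct vectors $\xi_p,b_p$, indexed by $p\in\mathbb Z_P$, and a symmetric $E$ with $E\xi_p=b_p$, such that SGHT maps $\xi_p$ to $\xi_{p+1}/(1-\gamma)$. By homogeneity, the iterates from $\xi_0$ are then $(1-\gamma)^{-p}\xi_p$, which are unbounded.

Put $t:=(1-\gamma)\lambda$, $J:=\lceil4/(1-\lambda)\rceil$ and $N:=\lceil2200/(\lambda\epsilon)^2\rceil$. Let $P$ be the least odd integer with $P\ge2200N/(\lambda\epsilon)^2$. Then $P>4J$ and
\[
JP=O\bigl((1-\lambda)^{-1}(\lambda\epsilon)^{-4}\bigr)=O(\epsilon^{-8}).
\]
All implied constants in this proof are absolute. By the choice of $c_0$, we can make $\gamma JP$ smaller than any given absolute constant.

\emph{The coordinates.} Each coordinate of $(\xi_p,b_p)$, as a function of $p$, is a pair of sequences on $\mathbb Z_P$. We use three types.
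\begin{enumerate}[1)]
\item Let $b^1(0)=s$, let $b^1(j)=-s/J$ for $1\le j\le J$, and let $b^1$ vanish elsewhere. Let $\xi^1(0)=0$, $\xi^1(1)=ts$, and
\[
\xi^1(j+1)=(1-\gamma)\bigl[\xi^1(j)+\gamma\lambda\bigl(b^1(j)-\xi^1(j)\bigr)\bigr]\qquad(1\le j\le P-2).
\]
Both sequences are proportional to $s>0$. On $1,\dots,P-1$, the sequence $\xi^1$ is positive and decreases by at most $2\gamma\lambda s$ per step. Fix $s$ by requiring $\xi^1(P-1)=t$. Then $1\le s\le1+O(\gamma P)$, and $t\le\xi^1(j)\le ts$ for $j\ne0$.
\item Let $\xi^2(0)=t$, and let $\xi^2$ vanish elsewhere. Let $b^2(-1)=1$, let $b^2(j)=h_j$ for $1\le j\le(P-1)/2$, and let $b^2$ vanish elsewhere. The numbers $h_j$ are chosen below.
\item For $\omega\in\{\pm1\}^{\mathbb Z_P}$, put $\pi(j):=(1-\omega_j)(1+\omega_{j+1})/4\in\{0,1\}$, and note that $\pi(j)\pi(j+1)=0$. Let $\xi^3(j)=t\pi(j)$ and $b^3(j)=1-(\gamma/N)(1-\pi(j+1))$.
\end{enumerate}
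Take $2^P$ coordinates for each cyclic shift of type 1, the same for type 2, and $N$ coordinates of type 3 for each $\omega$. This collection is invariant under shifts of $p$.

\emph{Symmetry.} By shift invariance, $2^{-P}\langle b_p,\xi_{p+j}\rangle=C(j)+t\,b^2(-j)$, where $C$ is the contribution of types 1 and 3. We have
\[
C(j)=C_1(j)+\frac{Nt}4+O(\gamma t),\qquad
C_1(j):=s\Bigl[\xi^1(j)-\frac1J\sum_{i=1}^J\xi^1(j+i)\Bigr].
\]
Define $h_j:=b^2(-j)+(C(j)-C(-j))/t$ for $1\le j\le(P-1)/2$. This choice gives
\begin{equation}\label{sym}
\langle b_p,\xi_{p'}\rangle=\langle b_{p'},\xi_p\rangle\qquad(p,p'\in\mathbb Z_P).
\end{equation}
If the indices $j,\dots,j+J$ avoid $0$ modulo $P$, then $C_1(j)=O(\gamma Jt)$. If $-J\le j\le-1$, then $C_1(j)=t/J+O(\gamma Pt)$. Therefore
\[
h_1=1-\frac1J+O(\gamma P),\qquad h_j=-\frac1J+O(\gamma P)\quad(2\le j\le J),\qquad h_j=O(\gamma J)\quad(j>J).
\]
Since $\gamma JP$ is small, every $|h_j|<1$, and the sequences $b^1$ and $b^2$ have $\ell_1$ norms at most $4$.

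\emph{The matrix.} Let $X$ and $B$ have the columns $\xi_p$ and $b_p$, respectively. For $a\in\mathbb R^P$ with $\bar a:=\sum_pa_p$, we claim that
\[
2^{-P}\|Ba\|^2\le33\|a\|^2+2N\bar a^2,\qquad
2^{-P}\|Xa\|^2\ge\frac{Nt^2}{16}\|a\|^2+\frac{Pt^2}4\bar a^2 .
\]
In the first bound, types 1 and 2 each contribute at most $16\|a\|^2$, by Young's convolution inequality. Type 3 contributes at most $N(|\bar a|+\gamma\sqrt P\|a\|/N)^2\le2N\bar a^2+\|a\|^2$. In the second bound, type 1 contributes at least $P^{-1}(\bar a\sum_j\xi^1(j))^2\ge Pt^2\bar a^2/4$. Type 3 contributes at least $Nt^2\|a\|^2/16$. Indeed, for uniformly distributed $\omega$, the products $\omega_j\omega_{j+1}$ are orthonormal and are orthogonal to $1$ and to every $\omega_i$.

Since $t\ge\lambda/2$, the choice of $N$ and $P$ gives $\|Ba\|\le\epsilon\|Xa\|$, and $X$ has full column rank. Let $X^\dagger$ be its pseudoinverse, and put $E_0:=BX^\dagger$ and $\Pi:=XX^\dagger$. Then $\|E_0\|\le\epsilon$, and $\Pi E_0=(X^\dagger)^\top X^\top BX^\dagger$ is symmetric by \eqref{sym}. The standard completion $E:=E_0+E_0^\top(I-\Pi)$ is therefore symmetric, with $EX=B$ and $\|E\|\le2\epsilon=\delta$.

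\emph{The iteration.} Say that a coordinate enters at time $p$ if it is zero in $\xi_p$ and nonzero in $\xi_{p+1}$. Let $q$ be the number of entering coordinates, and let $k:=\|\xi_p\|_0$. Both numbers are independent of $p$, and $q<k$ because of type 1.

At $w=\xi_p$ we have $g=b_p-\xi_p$. For all three types, $g_i\ge1$ if $i$ enters, and $|g_i|<1$ otherwise. For type 1, the latter follows from $s(\lambda+1/J)\le s(1-3/J)<1$. Thus $\Omega$ is exactly the set of entering coordinates. If $(\xi_{p+1})_i\ne0$, the definitions give $u_i=(\xi_{p+1})_i/(1-\gamma)\ge\lambda$. If $(\xi_{p+1})_i=0$, then $i\notin\Omega$ and $w_i\in\{0,t\}$, so $|u_i|<t+\gamma\lambda=\lambda$. Hence $\mathcal H_k(u)=\xi_{p+1}/(1-\gamma)$, as required.
\end{proof}

Let $\delta^*(\gamma)$ be the supremum of those $\delta$ for which a single step size makes SGHT converge to $x$ for all $q<k$, all matrices with $\delta_{2k}\le\delta$, and all $k$-sparse $x$ and $x^{(0)}$. Theorems~\ref{main} and~\ref{decay} show that
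\[
\tfrac12\gamma^{1/4}\le\Delta_\gamma\le\delta^*(\gamma)=O(\gamma^{1/8})\qquad(\gamma\to0).
\]
By Theorems~\ref{exact} and~\ref{decay}, the order $\gamma^{1/4}$ cannot be improved with $\lambda=O(\gamma^{1/4})$ or with $\lambda\ge1$. We have not determined whether intermediate step sizes can improve it.

\section{Summary}

A box-constrained upper envelope of the error metric is a Lyapunov function for SGHT. It gives a recovery guarantee of order $2k$ for every positive scaling factor and, for $\gamma<1$, the exact threshold for all step sizes up to $\lambda_\gamma$. A weighted norm improves the known bound of order $3k$ for every $0<\gamma<1$. SGHTP succeeds under $\delta_{2k}<1/2$ whatever the scaling, whereas no bound independent of $\gamma$ can hold for SGHT from arbitrary starting points. The exact order of $\delta^*(\gamma)$, which lies between $\gamma^{1/4}$ and $\gamma^{1/8}$, remains open.

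\end{document}
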